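\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scD}{\mathcal{D}}
\newcommand{\lab}{\textsc{label}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tp}{top}
\newcommand{\Compare}{\ensuremath{\operatorname{Compare}}}
\newcommand{\Heavy}{\ensuremath{\operatorname{Heavy}}}
\newcommand{\Update}{\ensuremath{\operatorname{Update}}}
\newcommand{\Round}{\ensuremath{\operatorname{Round}}}
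\newcommand{\Center}{\ensuremath{\operatorname{Center}}}
\newcommand{\Certify}{\ensuremath{\operatorname{Certify}}}
\newcommand{\HalfLearn}{\ensuremath{\operatorname{HalfLearn}}}

\title{Learning Halfspaces in Valiant's Model\\ with Optimal Sample Size and Nearly Optimal Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study halfspaces of $\R^m$ in Valiant's original learning model. The learner draws positive examples from an arbitrary distribution and asks membership queries. With probability $1-\delta$ it must cover all but an $\eps$ fraction of the distribution without accepting a single negative point. The best bounds known are $\tilde{\scO}(m^2/\eps)$ examples and $\scO\big(m^3\log^3 m\,\log\frac{1}{\eps\delta}\big)$ queries. We give an efficient learner that uses $\scO\big(\frac{m+\log(1/\delta)}{\eps}\big)$ examples and $\scO\big(m\log m\,\log\frac{1}{\eps\delta}\big)$ queries, with no assumption on margins or bit complexity. It adapts the class rounding that Bressan et al.\ designed for classes with margin in an unknown seminorm: once every example is divided by its distance from the boundary, every halfspace becomes such a class. We also prove that the number of examples is optimal for every query budget, and that any learner with polynomially many examples needs $\Omega\big(m\log\frac m\eps\big)$ queries.
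\end{abstract}

\section{Introduction}
This work concerns the learning model that \citet{Valiant84} originally proposed, which differs from what is now called PAC learning. The target is an unknown closed halfspace $h\subseteq\R^m$. The learner receives independent examples from an unknown distribution $\scD$ supported on $h$, and for any $x\in\R^m$ it can ask the membership query $\lab(x)$, which tells whether $x\in h$. With probability at least $1-\delta$ it must return a set $\hat h$ with
\[
\hat h\subseteq h\qquad\text{and}\qquad \scD(\hat h)\ge 1-\eps .
\]
Thus false positives are forbidden everywhere, even where $\scD$ has no mass. Without queries very few classes can be learned in this way \citep{Natarajan87,Kivinen95}, and halfspaces are not among them, already for $m=2$.

Recently \citet[Theorem 1.6]{HMVZ26} proved that queries make halfspaces learnable. Their algorithm uses
\[
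\scO\Big(\frac{m^2\log m\,\log(1/\eps)+\log(1/\delta)}{\eps}\Big)\ \text{examples}
\qquad\text{and}\qquad
\scO\Big(m^3\log^3m\,\log\frac1{\eps\delta}\Big)\ \text{queries}.
\]
In ordinary PAC learning, by contrast, the cost of halfspaces is linear in $m$. One may suspect that the quadratic sample size is inherent. Since $\scD$ can be arbitrarily close to the boundary of $h$, the learner has to fit its queries to the shape of $\scD$, and even an ellipsoid describing that shape has $\Theta(m^2)$ parameters. So we ask:
\begin{quote}
What is the sample complexity of halfspaces in Valiant's model? Can the number of examples and the number of queries both be nearly \emph{linear} in $m$?
\end{quote}
We determine the sample complexity up to a constant factor, and attain it with a nearly linear number of queries.

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $\eps,\delta\in(0,\frac12]$, halfspaces of $\R^m$ can be learned in Valiant's model in time $\poly(m,\frac1\eps,\log\frac1\delta)$ using $\scO\big(\frac{m+\log(1/\delta)}{\eps}\big)$ examples and $\scO\big(m\log m\,\log\frac1{\eps\delta}\big)$ \lab\ queries. The inclusion $\hat h\subseteq h$ holds on every run.\footnote{Inputs are arbitrary reals. Time counts arithmetic operations, comparisons, and evaluations of $\exp$ and $\ln$.}
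\end{theorem}

Our starting point is the algorithm of \citet{BCLPT22} for classes that have a margin in an unknown seminorm. They draw a sample from a class, enclose it in a body that approximates its convex hull within a factor $\poly(m)$, and observe that this body captures a constant fraction of the class. In the coordinates of such a \emph{rounding} the unknown margin becomes a Euclidean one, and the subsequent search pays only the logarithm of the distortion.

Our problem has no margin, but one can be created. Write $h=\{x: w(x,1)\ge0\}$ with $w$ linear, and divide each lifted example $(x,1)$ by $w(x,1)$. In the unknown seminorm $|w(\cdot)|$ the rescaled examples have diameter $0$ and lie at distance $1$ from the negative side. We round this rescaled class by a cross-polytope spanned by at most $m+1$ of its points, so $\scO(m)$ examples are enough for generalization.

The obstacle is that the scaling factors are unknown. Their ratios are unbounded, so no bounded number of queries can estimate even one of them. We show that the rounding can be computed without these ratios. We then show that $\scO(m\log m)$ queries reveal enough about them to certify half of the distribution. The reason is that the relevant \emph{logarithms} of ratios have only $\poly(m)$ orders of magnitude, however large they are.

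The same algorithm certifies negative points too. This gives reliable and probably useful learning in the sense of \citet{RS88}.

\begin{theorem}\label{thm:rpu}
Given unlabeled examples from any distribution on $\R^m$ and \lab\ queries to a halfspace, one can compute a partial classifier that errs nowhere in $\R^m$ and, with probability $1-\delta$, abstains on mass at most $\eps$. The time, example and query bounds are those of Theorem~\ref{thm:main}.
\end{theorem}

Our last result gives lower bounds. They also hold for learners that violate $\hat h\subseteq h$ when they fail.

\begin{theorem}\label{thm:lb}
Let $m\ge2$, $\eps\le\frac18$ and $\delta\le\frac12$. If an algorithm learns halfspaces of $\R^m$ in Valiant's model with at most $M$ examples and at most $Q$ queries, where $M,Q<\infty$, then
\[
M\ge\max\Big\{\frac{m-1}{32\eps},\ \frac{\ln(1/\delta)}{4\eps}\Big\},
\qquad
Q\ge\max\Big\{\Big\lfloor\frac m2\Big\rfloor\log\frac1\eps-1,\ \ \frac m2\log\frac{m}{2e\ln(8M)}-3\Big\}.
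\]
In particular, $M\le\poly(m/\eps)$ implies $Q=\Omega\big(m\log\frac m\eps\big)$.
\end{theorem}

Hence the sample complexity is $\Theta\big(\frac{m+\log(1/\delta)}{\eps}\big)$. For constant $\eps$ and $\delta$, the query complexity of learners with polynomially many examples is $\Theta(m\log m)$. For constant $\delta$ and general $\eps$, our query bounds differ by a factor $\scO(\min\{\log m,\log\frac1\eps\})$, which we do not close.

\subsection{Preliminaries and notation}
We write $\log$ for $\log_2$ and set $D=m+1$ and $\kappa=3D^2$. In the upper bounds an \emph{example} is a lifted point $(x,1)\in\R^D$, and its \emph{margin} is the value of $w$ on it. Until Section~\ref{sub:wrap} we assume that all margins are strictly positive. The only other property of examples that we use is that their last coordinate is $\pm1$.

If $v\in\R^D$ has $v_D\ne0$, then the label of $(v_1,\dots,v_m)/v_D$ establishes one of $w(v)\ge0$ and $w(v)\le0$. In particular, for examples $b,b'$ and any real $\theta\ne0$, one query compares $\ln w(b)-\ln w(b')$ with $\theta$, with ties broken arbitrarily. The threshold $\theta=0$ may correspond to a point at infinity, and we will avoid it.

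For nonzero nonnegative combinations $u,v$ of examples, $\Compare(u,v)$ asks for the sign of $w(u-v)$ and returns the side reported larger. If $u_D=v_D$, it first doubles one nonzero coefficient of $u$. In either case $w$ on the returned vector is at least half of $w$ on the other one.

\begin{lemma}\label{lem:heavy}
Given $k\le D$ positive multiples $v_1,\dots,v_k$ of examples, a procedure \Heavy\ finds $j$ with $w(v_j)\ge\frac1\kappa\sum_iw(v_i)$ using at most $\lceil\log D\rceil$ queries.
\end{lemma}
\begin{proof}
Split the list in two halves, \Compare\ their sums, and recurse on the winner. Each step keeps at least a third of the total, and $3^{\lceil\log D\rceil}\le\kappa$.
\end{proof}

Every sample below has size $n=cD$, where $c$ is the constant of the next lemma. This is the usual compression bound \citep{LW86}; a proof is in Appendix~\ref{apx}.

\begin{lemma}\label{lem:compress}
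There is a universal integer $c\ge8$ with the following property. Let $\Phi$ be a fixed rule that maps samples of at most $2D$ points to sets, and let $S$ consist of $n=cD$ independent draws from a distribution $\mu$. With probability at least $1-2^{-D}/3$, every subsample $I$ of at most $2D$ points such that $\Phi(I)$ misses at most $n/16$ points of $S$ satisfies $\mu(\Phi(I))\ge5/6$.
\end{lemma}

The rule $\Phi$ appears only in the analysis, so it may depend on $w$.

\section{Related work}
The closest result is that of \citet{HMVZ26}, quoted above. To our knowledge it is the best one available for halfspaces in Valiant's model. Theorem~\ref{thm:main} improves its dependence on $m$ by a factor of more than $m$ in examples and more than $m^2$ in queries.

From \citet{BCLPT22} we take the plan of rounding a class from a small sample, removing what has been captured, and searching at precision $1/\poly(m)$ in the new coordinates. Their setting is transductive, and their bounds depend on the margin. They round with minimum-volume ellipsoids of $\Theta(m^2)$ points and search by cutting planes with seed queries. Our rounding is an approximate barycentric spanner, computed by the determinant-increasing swaps of \citet{AK08}. The additional work lies in bounding the number of queries when the lengths of the vectors are unknown.

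Labeling a \emph{given} set of $n$ points with arbitrary sign queries is the point location problem. Using Forster's transform, \citet{HKLM20} solve it with $\tilde\scO(m\log n)$ queries and bounded error, and with $m^{1+o(1)}\log n$ expected queries and zero error. They deduce an active PAC learner with two-sided error. Their zero-error algorithm has to verify many inequalities between ratios of margins, a task related to the one in Section~\ref{sub:center}. In Valiant's model the labels of the sample are known from the start, and the difficulty is to certify points that have not been seen. The scheme of sorting a small sample, inferring a constant fraction of the other labels and repeating appears in \citet{KLMZ17}, for comparison queries under margin or bit complexity assumptions. Our list of magnitudes is an application of the decomposition of \citet{FT87}.

Finally, \citet{KPSV26} use membership queries to learn halfspaces under distribution shift, in the PQ model of \citet{GKKM20}. Applied to the even mixture of the training and test distributions, Theorem~\ref{thm:rpu} gives a learner for that setting which never errs and rarely abstains on either distribution.

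\section{Upper Bounds}
Fix a distribution $\mu$ over examples. Sections~\ref{sub:round}--\ref{sub:certify} describe three phases that together certify half of $\mu$. Each phase takes a fresh sample of size $n=\scO(D)$ and $\scO(D\log D)$ queries. Section~\ref{sub:wrap} iterates them and proves Theorems~\ref{thm:main} and~\ref{thm:rpu}.

\subsection{The First Phase: Rounding the Class}\label{sub:round}
Let $B=(b_1,\dots,b_r)$ be linearly independent examples. For $x=\sum_ic_ib_i$ let $\|x\|_B=\sum_i|c_i|\,w(b_i)$.

\begin{definition}
$B$ \emph{$\alpha$-rounds} an example $x$ if $x\in\spn B$ and $\|x\|_B\le\alpha\, w(x)$.
\end{definition}

Equivalently, $x/w(x)$ lies in $\alpha\conv\{\pm b_i/w(b_i)\}$. This says that the sum $w(x)=\sum_ic_iw(b_i)$ loses at most a factor $\alpha$ to cancellation. We take $\alpha=4\kappa^2$.

Say that $x\in\spn B$ \emph{violates} $B$ if $\Compare(\sum_i|c_i|b_i,\ 2\kappa^2x)$ returns its first argument. A violator has $\|x\|_B\ge\kappa^2w(x)$, and a non-violator is $\alpha$-rounded. The procedure $\Update(x)$ tests whether $x$ violates $B$. If so, it calls \Heavy\ on the nonzero vectors $|c_i|b_i$ and replaces the returned $b_j$ by $x$.

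\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{$\Round(S)$}
$B\leftarrow$ any basis of $\spn S$ contained in $S$\;
\lFor{$x\in S$}{$\Update(x)$}
\While{true}{
with probability $1/n$: test all of $S$, and \Return $B$ if at most $n/16$ points violate it\;
draw $x$ uniformly from $S$ and call $\Update(x)$\;
}
\end{algorithm2e}

\begin{lemma}\label{lem:round}
For every $S$, $\Round(S)$ makes $\scO(D\log D)$ queries in expectation. With probability at least $1-2^{-D}/3$ over $S\sim\mu^n$, every basis it can return $\alpha$-rounds a set of $\mu$-mass at least $5/6$.
\end{lemma}
\begin{proof}
Fix coordinates on $\spn S$ and let $V(B)=|\det B|/\prod_iw(b_i)$. Replacing $b_j$ by $x$ multiplies $V$ by $|c_j|w(b_j)/w(x)$. Put $\rho=\|x\|_B/w(x)\ge1$. If $\Update(x)$ swaps, then by Lemma~\ref{lem:heavy} it multiplies $V$ by at least $\rho/\kappa\ge\kappa$. If it does not, then $\rho\le\alpha$. In both cases $V$ is multiplied by at least $\rho/\alpha$.

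During the \textbf{for} loop let $T$ consist of the initial basis and the points processed so far, so that $B\subseteq T$. Let $V^*(T)$ be the largest value of $V$ on a basis in $T$. Take a basis in $T\cup\{x\}$ that contains $x$, and substitute
\[
\frac{x}{w(x)}=\sum_i\frac{c_iw(b_i)}{w(x)}\cdot\frac{b_i}{w(b_i)}
\]
in its determinant. Multilinearity gives $V^*(T\cup\{x\})\le\rho\,V^*(T)$. Hence the ratio $V^*(T)/V(B)$, initially $1$, grows by a factor of at most $\alpha$ per point. After the loop it is at most $\alpha^n\le\kappa^{3n}$, whatever the margins are. So the \textbf{while} loop performs at most $3n$ swaps.

An iteration of that loop that starts with more than $n/16$ violators swaps with probability at least $1/16$. Any other iteration returns with probability $1/n$. The expected number of iterations is therefore at most $48n+n$. Apart from \Heavy, an iteration costs at most $2$ queries in expectation, and \Heavy\ is called at most $4n$ times overall. This proves the query bound. The second claim is Lemma~\ref{lem:compress}, with $\Phi(B)$ the set of examples that $B$ $\alpha$-rounds.
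\end{proof}

\subsection{The Second Phase: Centering the Margins}\label{sub:center}
Fix the basis $B$ and let $z_i=\ln w(b_i)$. For an example $x=\sum_ic_ib_i$ let $\supp(x)=\{i:c_i\neq0\}$, and for $i\in\supp(x)$ let $\ell_i(x)=z_i+\ln|c_i|$. Let $\tp(x)$ be the first index maximizing $\ell_i(x)$, and let
\[
g_i(x)=\ell_{\tp(x)}(x)-\ell_i(x)\ge0 .
\]
The $i$-th term of $w(x)$ is $e^{-g_i(x)}$ times the largest one in absolute value. The larger $g_i(x)$ is, the less accurately we need to know it. So, although we cannot estimate $z$, it is useful to find a point that is close to $z$ at the scale of each $g_i(x)$.

\begin{definition}
Let $p\in\R^r$ and $y=z-p$. We say $p$ \emph{$\beta$-centers} an example $x\in\spn B$ if $|y_{\tp(x)}-y_i|\le\beta\,(1+g_i(x))$ for all $i\in\supp(x)$.
\end{definition}

Given a sample $S$, we build a list $E$ of \emph{arcs} on $[r]$. For each $x\in S\cap\spn B$, call \Heavy\ on the nonzero vectors $|c_i|b_i$. It returns $t$ with $\ell_t(x)\ge\ell_{\tp(x)}(x)-\ln\kappa$. For each $i\in\supp(x)\setminus\{t\}$ create an arc $e$ from $t_e=t$ to $i_e=i$. It has a known \emph{offset} $a_e=\ln|c_t|-\ln|c_i|+2\ln\kappa$ and an unknown \emph{slack}
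\begin{equation}\label{eq:slack}
s_e=z_{t_e}-z_{i_e}+a_e\ \in\ \big[\ln\kappa,\ g_i(x)+2\ln\kappa\big].
\end{equation}
There are $N\le nD$ arcs. We would like to compute a minimum spanning forest for the slacks, and to choose $p$ so that its arcs become tight. However, comparing two slacks is not a linear question about $w$. We can only compare a slack with a known number, and the next lemma says which numbers to use.

\begin{lemma}[after \citealp{FT87}]\label{lem:scales}
Given $a\in\R^N$, one can compute in polynomial time a set $\Lambda$ of $\scO(N^3)$ positive numbers with the following property. For every $\sigma\in\{-1,0,1\}^N$, either $\langle\sigma,a\rangle=0$ or $\lambda\le|\langle\sigma,a\rangle|\le2\lambda$ for some $\lambda\in\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{apx}. Apply the lemma to the offsets and define the grid
\[
G=\{0\}\cup\Big\{\frac{j\,\zeta\lambda}{8D^2}\ :\ \lambda\in\Lambda,\ j\in[8D]\Big\},
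\]
where $\zeta\in[\frac12,1]$ is chosen so that no nonzero point of $G$ equals an offset. Then every slack can be compared with every nonzero point of $G$. To \emph{measure} an arc $f$ is to find, by binary search, consecutive points of $G\cup\{\infty\}$ that enclose $s_f$. We call the lower one $\hat s_f$. Since $|G|=\poly(D)$, this takes $\scO(\log D)$ queries.

We grow a forest $F\subseteq E$ as in Kruskal's algorithm; components ignore directions. An arc $e$ \emph{leaves} a component $K$ if $t_e\in K$ and $i_e\notin K$. When a component $K$ is created and some arc leaves it, it \emph{nominates} an arc as follows.
\begin{enumerate}
\item Fix $o\in K$. For $t\in K$ compute an estimate $\hat z_t$ of $z_t-z_o$ by following the path in $F$ and using $\hat s_f-a_f$ in place of $z_{t_f}-z_{i_f}$.
\item To each arc $e$ leaving $K$ associate the vector $\exp(-a_e-\hat z_{t_e})\,b_{i_e}$. For each $i\notin K$ keep only the largest multiple of $b_i$. Call \Heavy\ on these vectors, and nominate and measure the arc it returns.
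\end{enumerate}
The vector of $e$ has margin $\exp(z_o-\tilde s_e)$, where $\tilde s_e=s_e+\hat z_{t_e}-(z_{t_e}-z_o)$. By Lemma~\ref{lem:heavy} the nominee minimizes $\tilde s$ up to an additive $\ln\kappa$. Thus, if all the estimates $\hat z_t$ in $K$ have error at most $\xi$, the nominee $e'$ satisfies
\begin{equation}\label{eq:nominee}
s_{e'}\le s_e+2\xi+\ln\kappa\qquad\text{for every arc $e$ leaving $K$.}
\end{equation}

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{$\Center(B,S)$}
build $E$ and $G$; set $F\leftarrow\emptyset$; let every singleton nominate\;
\While{some current component has a nominee}{
add to $F$ the current nominee $f$ with the smallest $\hat s_f$\;
discard the nominees of the two merged components, and let their union nominate\;
}
choose $p^0\in\R^r$ with $p^0_{t_f}-p^0_{i_f}+a_f=0$ for all $f\in F$\;
\Return any $p$ with distinct coordinates and $\|p-p^0\|_\infty\le1$\;
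\end{algorithm2e}

\begin{lemma}\label{lem:forest}
\Center\ makes $\scO(D\log D)$ queries, and $y=z-p$ satisfies $|y_{t_e}-y_{i_e}|\le18Ds_e$ for every $e\in E$.
\end{lemma}
\begin{proof}
Building $E$ takes at most $n$ calls to \Heavy. At most $2r-1$ components are ever created, and each costs $\scO(\log D)$ queries.

Fix $e\in E$ and let $C=p^0_{t_e}-p^0_{i_e}+a_e$. We claim that $|C|\le16Ds_e$. If $e\in F$ then $C=0$. Otherwise, since no arc leaves a final component, $e$ closes a cycle with a path of $F$. Then $C$ is the signed sum of the offsets along this cycle. It is also the signed sum of the slacks along it, because the coordinates of $z$ cancel.

Suppose $|C|>16Ds_e$. By Lemma~\ref{lem:scales} there is $\lambda\in\Lambda$ with $\lambda\le|C|\le2\lambda$. Let $\tau=\zeta\lambda/D$. Then
\[
4s_e<\frac{|C|}{4D}\le\tau\le\frac{|C|}{D},
\]
and $G$ contains all multiples of $\frac{\tau}{8D}$ in $[0,\tau]$. We show by induction that every arc $f$ added while $t_e$ and $i_e$ are in different components satisfies
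\begin{equation}\label{eq:inv}
s_f\le\tau\qquad\text{and}\qquad 0\le s_f-\hat s_f\le\frac{\tau}{8D}.
\end{equation}
Just before $f$ is added, let $K$ be the component of $t_e$. The arc $e$ leaves $K$, and by induction the estimates in $K$ have error at most $\tau/8$. By \eqref{eq:slack} and \eqref{eq:nominee} the nominee $e'$ of $K$ has $s_{e'}\le2s_e+\tau/4<\tau$. Hence $\hat s_f\le\hat s_{e'}<\tau$. The successor of $\hat s_f$ in $G$ is then at most $\min\{\tau,\hat s_f+\frac\tau{8D}\}$, which proves \eqref{eq:inv}.

All arcs of the path satisfy \eqref{eq:inv}, so $|C|\le s_e+(r-1)\tau<D\tau\le|C|$. This contradiction proves the claim. Finally, $|y_{t_e}-y_{i_e}|\le|s_e-C|+2\le18Ds_e$, because $s_e\ge\ln\kappa>2$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $\beta=72D^2\ln\kappa$. With probability at least $1-2^{-D}/3$ over $S\sim\mu^n$, the examples in $\spn B$ that $p$ does not $\beta$-center have $\mu$-mass at most $1/6$.
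\end{lemma}
\begin{proof}
Let each example $x\in\spn B$ own an undirected edge $\{\tp(x),i\}$ of weight $g_i(x)$ for each $i\in\supp(x)\setminus\{\tp(x)\}$. Examples outside $\spn B$ own no edges. Let $\Phi(I)$ be the set of examples $x$ such that the ends of every edge of $x$ are joined by a path of edges of no larger weight owned by points of $I$. Take a minimum spanning forest of the edges owned by $S$, and let $I$ contain one owner for each of its edges. Then $|I|\le D$, and $S\subseteq\Phi(I)$ by the cycle property of minimum spanning forests. By Lemma~\ref{lem:compress}, $\mu(\Phi(I))\ge5/6$ with the stated probability.

Consider an edge of weight $g$ owned by some $x'\in S$, and let $t$ be the index that \Heavy\ returned for $x'$. Apply Lemma~\ref{lem:forest} and \eqref{eq:slack} to the arcs of $x'$ from $t$ to the two ends of the edge. This shows that $y$ changes by at most $18D(g+4\ln\kappa)$ across the edge. For $x\in\Phi(I)\cap\spn B$, summing along a path of fewer than $D$ edges gives
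\[
|y_{\tp(x)}-y_i|\le18D^2\big(g_i(x)+4\ln\kappa\big)\le\beta\,(1+g_i(x)).\qedhere
\]
\end{proof}

\subsection{The Third Phase: Certifying via Binary Search}\label{sub:certify}
Since $p$ has distinct coordinates, one query compares $y_i$ with $y_j$. We sort, and renumber the basis so that $y_1\ge\dots\ge y_r$. It remains to locate the $r-1$ gaps $\gamma_k=y_k-y_{k+1}\ge0$. Set
\[
\eta=\frac1{4\alpha D},\qquad H=\Big\lceil\frac{3D(\beta+1)}{\eta}\Big\rceil=\poly(D).
\]
For $x=\sum_ic_ib_i$ and $t,i\in\supp(x)$, let $C_{ti}(x)=(p_t+\ln|c_t|)-(p_i+\ln|c_i|)$, a known number. The \emph{thresholds} of $x$ are
\[
\Theta(x)=\Big\{j\cdot\frac{1+|C_{ti}(x)|}{H}\ :\ t,i\in\supp(x),\ j\in[H^2]\Big\},
\]
and $\Theta(x)=\emptyset$ for $x\notin\spn B$. Let $\Theta_k(x)=\Theta(x)\setminus\{p_{k+1}-p_k\}$. One query compares $\gamma_k$ with any element of $\Theta_k(x)$.

\begin{algorithm2e}[h]
\DontPrintSemicolon
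\caption{$\Certify(B,p,S)$}
sort $y$ and renumber as above\;
\For{$k\in[r-1]$}{find by binary search an interval $J_k\ni\gamma_k$ whose ends are consecutive in $\{0,\infty\}\cup\bigcup_{x\in S}\Theta_k(x)$\;}
$Y\leftarrow\{y'\in\R^r: y'_k-y'_{k+1}\in J_k\text{ for all }k\}$\;
\Return $P=\big\{\sum_ic_ib_i\ :\ \sum_i\inf_{y'\in Y}c_i\,e^{p_i+y'_i-y'_t}>0\text{ for some }t\in[r]\big\}$\;
\end{algorithm2e}

Each infimum is computed by adding up endpoints of the intervals $J_k$, so membership in $P$ can be tested in polynomial time.

\begin{lemma}\label{lem:certify}
\Certify\ makes $\scO(D\log D)$ queries, and $w>0$ on $P$. With probability at least $1-2^{-D}/3$ over $S\sim\mu^n$, the examples that are $\alpha$-rounded and $\beta$-centered but not in $P$ have $\mu$-mass at most $1/6$.
\end{lemma}
\begin{proof}
Sorting costs $\scO(D\log D)$ queries, and each search runs over $\poly(D)$ thresholds. Since $y\in Y$ and $w(\sum_ic_ib_i)=e^{y_t}\sum_ic_ie^{p_i+y_i-y_t}$, we have $w>0$ on $P$.

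For a sample $I$, let $\theta_k^-(I)$ and $\theta_k^+(I)$ be the points of $\{\pm\infty\}\cup\bigcup_{x\in I}\Theta_k(x)$ that are nearest to $\gamma_k$ strictly below and strictly above it. Let $\Phi(I)$ be the set of examples $x$ such that, for all $k$, no point of $\Theta_k(x)\setminus\{\gamma_k\}$ lies in $(\theta_k^-(I),\theta_k^+(I))$. Some $I\subseteq S$ with $|I|\le2D$ has $\theta_k^\pm(I)=\theta_k^\pm(S)$ for all $k$, and then $S\subseteq\Phi(I)$. By Lemma~\ref{lem:compress}, $\mu(\Phi(I))\ge5/6$ with the stated probability. It suffices to show that every $\alpha$-rounded and $\beta$-centered $x\in\Phi(I)$ belongs to $P$.

Let $t=\tp(x)$, and fix $i\in\supp(x)$ and $y'\in Y$. Write $C=C_{ti}(x)$ and $\omega=(1+|C|)/H$, and let
\[
g=g_i(x)=C+y_t-y_i,\qquad g'=C+y'_t-y'_i .
\]
We claim that
\begin{equation}\label{eq:term}
|e^{-g'}-e^{-g}|\le2\eta .
\end{equation}
Since $J_k\subseteq[\theta_k^-(I),\theta_k^+(I)]$, the interior of $J_k$ contains at most two of $\omega,2\omega,\dots,H^2\omega$: the only possibilities are $\gamma_k$ and $p_{k+1}-p_k$. Hence either $J_k$ has length at most $3\omega$, or its lower end is at least $(H^2-3)\omega\ge\frac H2(1+|C|)$. Consider the intervals $J_k$ with $\min\{t,i\}\le k<\max\{t,i\}$.

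Suppose all of them have length at most $3\omega$. As $x$ is $\beta$-centered, $1+|C|\le(\beta+1)(1+g)$. Therefore $|g'-g|\le3D\omega\le\eta(1+g)$. Since $\eta\le\frac12$, the mean value theorem gives
\[
|e^{-g'}-e^{-g}|\le\eta(1+g)\,e^{(1-g)/2}\le2\eta .
\]
Suppose instead that one of them has lower end at least $\frac H2(1+|C|)$. Then $t<i$, for otherwise $g\le|C|-\frac H2(1+|C|)<0$. So $g$ and $g'$ are both at least $\frac H2(1+|C|)-|C|\ge\frac H2$, and both exponentials are at most $2/H\le2\eta$. This proves \eqref{eq:term}.

Now $c_ie^{p_i+y'_i-y'_t}=|c_t|e^{p_t}\sgn(c_i)\,e^{-g'}$. Thus the sum in the definition of $P$, divided by $|c_t|e^{p_t}$, is at least
\[
\sum_{i\in\supp(x)}\sgn(c_i)\,e^{-g_i(x)}-2\eta D
=\frac{w(x)}{|c_t|\,w(b_t)}-\frac1{2\alpha}
\ge\frac{w(x)}{\|x\|_B}-\frac1{2\alpha}>0,
\]
where the last step uses that $x$ is $\alpha$-rounded.
\end{proof}

\subsection{Wrap-Up}\label{sub:wrap}
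The learner repeats the three phases on the part of $\scD$ that it has not yet covered. Its budgets of examples and queries are the bounds of Theorem~\ref{thm:main}, with large enough constants.

\begin{algorithm2e}[h]
\DontPrintSemicolon
\caption{\HalfLearn}
$\hat h\leftarrow\emptyset$; as soon as either budget runs out, stop and \Return $\hat h$\;
\While{true}{
draw examples until $3n$ fall outside $\hat h$, and split these into $S_1,S_2,S_3$\;
$B\leftarrow\Round(S_1)$, restarting it whenever it exceeds twice the query bound of Lemma~\ref{lem:round}\;
$p\leftarrow\Center(B,S_2)$\;
$P\leftarrow\Certify(B,p,S_3)$\;
$\hat h\leftarrow\hat h\cup\{x\in\R^m:(x,1)\in P\}$\;
}
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is polynomial in the budgets. Assume first that all margins are strictly positive. Then $\hat h\subseteq h$ always holds, by Lemma~\ref{lem:certify}. Let $u=1-\scD(\hat h)$. We run the algorithm without budgets until $u\le\eps$, and show that with probability $1-\delta$ it stays within them. This suffices, as $u$ never increases.

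Call an iteration \emph{successful} if it at least halves $u$. Apply Lemmas~\ref{lem:round}, \ref{lem:center} and~\ref{lem:certify} in this order, with $\mu$ equal to $\scD$ conditioned on the complement of $\hat h$. Each discards mass at most $1/6$. So, given the past, an iteration is successful with probability at least $1-2^{-D}$.

We start with the examples. An iteration has \emph{level} $j\ge0$ if it starts with $2^j\eps<u\le2^{j+1}\eps$. Let $L=\lceil\log(8/\delta)/D\rceil$ and $k_j=(j+1)L$. A success ends a level, so level $j$ has more than $k_j$ iterations with probability at most $2^{-Dk_j}$. Each draw at level $j$ falls outside $\hat h$ with probability at least $2^j\eps$. By Chernoff's bound, $\lceil12nk_j/(2^j\eps)\rceil$ such draws yield fewer than $3nk_j$ points outside $\hat h$ with probability at most $e^{-nk_j}\le2^{-Dk_j}$. Hence, except with probability $2\sum_j2^{-Dk_j}\le\delta/2$, the number of draws is at most
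\[
\sum_{j\ge0}\frac{13n(j+1)L}{2^j\eps}=\frac{52\,nL}{\eps}=\scO\Big(\frac{m+\log(1/\delta)}{\eps}\Big).
\]

We turn to the queries. At most $\lceil\log\frac1\eps\rceil$ successes are needed. By Chernoff's bound they occur within $\scO(\log\frac1{\eps\delta})$ iterations, except with probability $\delta/4$. By Markov's inequality each run of \Round\ finishes with probability at least $1/2$. So, except with a further probability $\delta/4$, these iterations contain $\scO(\log\frac1{\eps\delta})$ runs. Each run, and each call to \Center\ or \Certify, costs $\scO(D\log D)$ queries.

Finally we allow examples on the boundary of $h$. For $\iota>0$ let $h_\iota=\{x:w(x,1)+\iota\ge0\}$. Every point of $h$ has positive margin for $h_\iota$. Fix the examples and the random choices. The run on $h$ asks finitely many queries, so it coincides with the run on $h_\iota$ for all small enough $\iota$. Its output therefore lies in $\bigcap_\iota h_\iota=h$. Moreover, the probability that the two runs differ tends to $0$ with $\iota$, so the failure probability on $h$ is at most $\delta$.
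\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rpu}]
In each iteration draw $3n$ points on which the current classifier abstains, and query their labels. Use $(x,1)$ as the example for a positive point and $-(x,1)$ for a negative one. Given $P$, declare $x$ positive if $(x,1)\in P$ and negative if $-(x,1)\in P$. If the boundary has no mass, the analysis above applies unchanged. In general pass to $h_\iota$ as before, skipping the countably many $\iota$ for which the boundary of $h_\iota$ has positive mass. A point declared negative lies outside $h_\iota$, and hence outside $h$.
\end{proof}

\section{Lower Bounds}
This section proves Theorem~\ref{thm:lb}. All three arguments rest on one observation: once the examples and the learner's random choices are fixed, at most $2^Q$ outputs are possible.

\medskip\noindent\textbf{Example bound.}
Let $k=m-1$ and let $x_1,\dots,x_k$ be independent standard Gaussian points of $\R^m$. The target is a closed halfspace whose boundary contains $0,x_1,\dots,x_k$. The distribution $\scD$ puts fixed weights on these $k+1$ points.

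We claim that, almost surely, an output $\hat h\subseteq h$ contains no $x_i$ that is missing from the sample. Condition on the indices drawn, on the points with those indices, and on the learner's random choices. A missing $x_i$ is still Gaussian. If $x_i\in\hat h\subseteq h$, then $x_i$ lies on the boundary of $\conv(\hat h)$. For each of the finitely many possible outputs that boundary is a null set, which proves the claim.

Give each $x_i$ weight $4\eps/k$ and put the rest on $0$. If $M\le k/(32\eps)$, the expected number of nonzero examples is at most $k/8$. With probability at least $3/4$, more than half of the $x_i$ are then missing and the learner fails. Alternatively, give $x_1$ weight $2\eps$ and put the rest on $0$. The learner then fails with probability at least $(1-2\eps)^M\ge e^{-4\eps M}$. These two cases give the bounds on $M$.

\medskip\noindent\textbf{Set-up for the query bounds.}
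Let $\nu$ be a fixed distribution and let $h$ be a random halfspace that always satisfies $\nu(h)\ge1-\xi$. Let $\scD$ be $\nu$ conditioned on $h$. Suppose that every fixed set $A$ with $\nu(A)\ge1-\eps-\xi$ has $\Pr(A\subseteq h)\le\varphi$. We claim that
\begin{equation}\label{eq:count}
\tfrac12\le1-\delta\le M\xi+2^Q\varphi .
\end{equation}
Indeed, except with probability $M\xi$, the sample can be coupled to coincide with a sample from $\nu$ that is independent of $h$. Fix the latter sample and the learner's random choices. A correct output has $\nu$-mass at least $1-\eps-\xi$ and lies in $h$. A union bound over the possible outputs gives \eqref{eq:count}.

\medskip\noindent\textbf{Dependence on $\eps$.}
Let $\nu$ be the law of $(t,t^2,\dots,t^m)$ for $t$ uniform in $[0,1]$. Let $k=\lfloor m/2\rfloor$, and draw $t_1,\dots,t_k$ independently and uniformly from $[0,1]$. For $s>0$, the inequality $\prod_j(t-t_j)^2\ge s^{2k}$ is affine in $(t,\dots,t^m)$, so it defines a halfspace $h$. On the curve, $h$ excludes every $t_j$ and excludes only parameters within distance $s$ of some $t_j$. So we can take $\xi=2ks$ and $\varphi=(\eps+\xi)^k$. Letting $s\to0$ in \eqref{eq:count} gives $Q\ge k\log\frac1\eps-1$.

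\medskip\noindent\textbf{Dependence on $m$.}
Let $\nu$ be the standard Gaussian, let $R=\sqrt{2\ln(8M)}$, and let $h=\{x:\langle v,x\rangle\le R\}$ for a uniform unit vector $v$. We can take $\xi=\frac1{8M}\le\frac18$.

Fix $A$ with $\nu(A)\ge3/4$. Let $K$ be the intersection of the closed convex hulls of $A$ and $-A$. Then $K$ is symmetric and $\nu(K)\ge1/2$, so $\vol(K)\ge(2\pi)^{m/2}/2$. If $A\subseteq h$, then $v$ lies in $RK^\circ$, where $K^\circ$ is the polar of $K$. Let $V_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball. The Blaschke--Santal\'o inequality \citep{Santalo49} states that $\vol(K)\vol(K^\circ)\le V_m^2$ for a symmetric convex body $K$; if $K$ is unbounded, then $\vol(K^\circ)=0$. Since $RK^\circ$ contains the segment from $0$ to each of its points,
\[
\Pr(A\subseteq h)\le\frac{\vol(RK^\circ)}{V_m}\le\frac{R^mV_m}{\vol(K)}\le2\Big(\frac{eR^2}{m}\Big)^{m/2}.
\]
Now \eqref{eq:count} gives $2^Q\ge\frac3{16}\big(\frac{m}{2e\ln(8M)}\big)^{m/2}$, which is the second bound on $Q$.

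Finally let $M\le\poly(m/\eps)$. If $1/\eps\ge m$, or if $m$ is bounded, the first bound on $Q$ is $\Omega(m\log\frac m\eps)$. Otherwise $\ln(8M)=\scO(\log m)$, and the second bound is $\Omega(m\log m)=\Omega(m\log\frac m\eps)$. \qed

\begin{thebibliography}{99}
\bibitem[Awerbuch and Kleinberg(2008)]{AK08}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem[Bressan et~al.(2022)]{BCLPT22}
M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, and M.~Thiessen. Active learning of classifiers with label and seed queries. In \emph{NeurIPS}, 2022.

\bibitem[Frank and Tardos(1987)]{FT87}
A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1), 1987.

\bibitem[Goldwasser et~al.(2020)]{GKKM20}
S.~Goldwasser, A.~T. Kalai, Y.~T. Kalai, and O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In \emph{NeurIPS}, 2020.

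\bibitem[Hanneke et~al.(2026)]{HMVZ26}
S.~Hanneke, A.~Mehrotra, G.~Velegkas, and M.~Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

\bibitem[Hopkins et~al.(2020)]{HKLM20}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Point location and active learning: Learning halfspaces almost optimally. arXiv:2004.11380, 2020.

\bibitem[Kane et~al.(2017)]{KLMZ17}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

\bibitem[Kivinen(1995)]{Kivinen95}
J.~Kivinen. Learning reliably and with one-sided error. \emph{Math. Systems Theory}, 28, 1995.

\bibitem[Klivans et~al.(2026)]{KPSV26}
A.~R. Klivans, S.~Patel, K.~Stavropoulos, and A.~Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

\bibitem[Lenstra et~al.(1982)]{LLL82}
A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261, 1982.

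\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Natarajan(1987)]{Natarajan87}
B.~K. Natarajan. On learning Boolean functions. In \emph{STOC}, 1987.

\bibitem[Rivest and Sloan(1988)]{RS88}
R.~L. Rivest and R.~Sloan. Learning complicated concepts reliably and usefully. In \emph{AAAI}, 1988.

\bibitem[Santal\'o(1949)]{Santalo49}
L.~A. Santal\'o. Un invariante af\'in para los cuerpos convexos del espacio de $n$ dimensiones. \emph{Portugaliae Math.}, 8, 1949.

\bibitem[Valiant(1984)]{Valiant84}
L.~G. Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.
\end{thebibliography}

\appendix
\section{Appendix for Sections 1 and 3}\label{apx}

\subsection{Proof of Lemma~\ref{lem:compress}}
Fix the indices of $I$ and condition on the points with those indices. At least $3n/4$ other points remain, and they are independent of $\Phi(I)$. If $\mu(\Phi(I))<5/6$, then in expectation at least $n/8$ of them lie outside $\Phi(I)$. By Chernoff's bound, the probability that at most $n/16$ do is at most $e^{-n/64}$. There are at most $(en/2D)^{2D}=(ec/2)^{2D}$ index sets, and $(ec/2)^{2D}e^{-cD/64}\le2^{-D}/3$ for a large enough constant $c$. \qed

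\subsection{Proof of Lemma~\ref{lem:scales}}
We use Proposition 1.39 of \citet{LLL82}. Given a rational vector $u\in\mathbb{Q}^N$ and a rational $\xi\in(0,1)$, it finds in polynomial time $v\in\Z^N$ and an integer $q$ with $1\le q\le2^{N(N+1)/4}\xi^{-N}$ and $\|qu-v\|_\infty\le\xi$.

If $a=0$, take $\Lambda=\emptyset$. Otherwise let $\rho=\|a\|_\infty$, $\xi=\frac1{4N}$ and $q_0=2^{N(N+1)/4}\xi^{-N}$. Apply the proposition to a rational vector within $\xi/q_0$ of $a/\rho$ in each coordinate. We obtain $q\le q_0$ and $v$ with $\|qa/\rho-v\|_\infty\le\frac1{2N}$.

Let $a'=a-\rho v/q$. Whenever $a_j\in\{0,\pm\rho\}$ the number $qa_j/\rho$ is an integer, so it equals $v_j$ and $a'_j=0$. Thus $a'$ has strictly smaller support than $a$.

Now let $\sigma\in\{-1,0,1\}^N$. If the integer $\langle\sigma,v\rangle$ is nonzero, then $\frac{\rho}{2q_0}\le|\langle\sigma,a\rangle|\le N\rho$. This range is covered by $\scO(N^2)$ intervals of the form $[\lambda,2\lambda]$, and we put their left ends in $\Lambda$. If $\langle\sigma,v\rangle=0$, then $\langle\sigma,a\rangle=\langle\sigma,a'\rangle$, and we cover this case by recursing on $a'$. The recursion has depth at most $N$. \qed

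\end{document}
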